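# Simultaneous limits for randomly centered Poisson bursts with on–off sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** On–off sources transmit during sessions that arrive at Poisson rate $\lambda$, and the workload is centered by its conditional mean given the sessions. The on–off durations have balanced regularly varying tails of index $\alpha\in(1,2)$, and the session lifetimes have a regularly varying tail of index $\beta>0$. The system is stationary if $\beta>1$ and starts empty if $\beta\le1$. Rolls obtained Gaussian limits for $1<\beta<2$ by sending first $\lambda$ and then the time scale $T$ to infinity. We let $\lambda$ depend on $T$, subject only to $\lambda T\to\infty$, and determine the limit in every regime. If $\alpha+\beta\ge3$, it is always Brownian motion. If $\alpha+\beta<3$, we give a necessary and sufficient condition on $\lambda$ for a Gaussian limit. Below the threshold the limit is $(\alpha+\beta-1)$-stable when $\beta\ge1$, and one of three time-changed $\alpha$-stable processes when $\beta<1$. Convergence is functional, except in the slowest regime for $\beta<1$, where it is proved for finite-dimensional distributions.

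**Keywords.** Teletraffic, random centering, on–off process, heavy tails, fractional Brownian motion, stable process.

## 1 Introduction

Two standard models for heavy-tailed traffic are the superposition of on–off sources and the infinite source Poisson model. Taqqu, Willinger and Sherman (1997) obtained fractional Brownian motion (fBm) from the first by an iterated limit. Mikosch et al. (2002) let the load and the time scale grow together, and found in both models that fast growth gives fBm while slow growth gives stable Lévy motion. A third limit, the intermediate Telecom process, lies between the two [Gaigalas and Kaj (2003); Kaj and Taqqu (2008); Dombry and Kaj (2011)]. Resnick and Rootzén (2000) studied Poisson sessions of infinite mean length.

Rolls (2010) placed an on–off source inside each Poisson session and centered the workload by its conditional mean given the sessions. Write $\alpha$ and $\beta$ for his tail indices $\alpha_{min}$ and $\alpha_{sess}$, both in $(1,2)$. Letting the arrival rate $\lambda$ and then the time scale $T$ tend to infinity, he obtained fBm with $H=(4-\alpha-\beta)/2$ for $\alpha+\beta<3$, and Brownian motion for $\alpha+\beta>3$. He left open the simultaneous limit and the reverse order of limits, and his theorems do not cover $\beta\le1$.

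General criteria for simultaneous limits were given by Mikosch and Samorodnitsky (2007) and by Leipus, Pilipauskaitė and Surgailis (2021). The latter paper is the closest to ours. It gives sufficient conditions for finite-dimensional convergence of stationary Poisson shot noise under exact power asymptotics. For such asymptotics, the finite-dimensional fBm limit at fast rates is of the kind covered there. Their stable criterion assumes that the integral of a pulse lies in a stable domain of attraction, and so does not identify the index in the present model. Gaussian limits under centering by a conditional mean, with a fixed arrival process, also appear in Iksanov, Marynych and Meiners (2017).

We treat Rolls's model for $1<\alpha<2$, all $\beta>0$ and all rates with $\lambda T\to\infty$, starting the system empty when $\beta\le1$. Up to slowly varying factors, the results are as follows.

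* If $\alpha+\beta<3$, a Gaussian limit holds exactly when $\lambda\gg T^{\alpha+\beta-2}$. We find the limits at and below this threshold. There are three regimes in all when $\beta\ge1$, and five when $\beta<1$. The stable indices that occur are $\alpha+\beta-1$, $\alpha$ and $\alpha\beta$.
* If $\alpha+\beta\ge3$, the limit is Brownian at every rate. We characterize the finite-mean lifetime distributions with this property, without assuming regular variation.

The main tool is an approximation of the conditional law of the workload, valid for sessions that need not be Poisson. Its proof combines the characteristic function form of Stein's method [Tikhomirov (1980)] with a Palm coupling, an idea from Poisson process approximation [Chen and Xia (2004)].

Section 2 fixes notation and Section 3 defines the model. Section 4 states and proves the limit theorems, and Section 5 strengthens them to weak convergence. Section 6 specializes to power laws, and Section 7 concludes.

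## 2 Background

Let $\{W(t),t\in\mathbb R\}$ be a stationary alternating on–off process with values in $\{0,1\}$. On periods have type $j=1$ and off periods have type $j=2$. Their lengths $U_j>0$ have distributions $F_j$ and finite means $\mu_j$. Put $\mu=\mu_1+\mu_2$, $\mu_W=\mu_1/\mu$ and $\xi=W-\mu_W$. On a period of type $j$ we have $\xi=e_j$, where $e_1=\mu_2/\mu$ and $e_2=-\mu_1/\mu$. The following is assumed throughout.

**(A)** The function $\bar F=(\bar F_1+\bar F_2)/\mu$ is regularly varying with index $-\alpha$, where $1<\alpha<2$, and $\bar F_j(x)/(\bar F_1(x)+\bar F_2(x))\to p_j\in[0,1]$.

One of the two tails may be light. No density or nonlattice condition is needed. Set
$$
\rho_j(x)=\frac1\mu\int_x^\infty\bar F_j,\qquad \rho=\rho_1+\rho_2,\qquad \kappa(x)=\int_0^x\rho,\qquad \sigma_0^2=p_1e_1^2+p_2e_2^2,
$$
and $\Sigma(v)=\mathbb E(\int_0^v\xi)^2$. The function $\kappa$ is concave and $\kappa(x)\ge x\rho(x)$.

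We use Karamata's theorem, Potter's bounds, and the uniform convergence and monotone density theorems as in Bingham, Goldie and Teugels (1987). They give $\rho_j/\rho\to p_j$, $\rho(x)\sim x\bar F(x)/(\alpha-1)$ and $\kappa(x)\sim x\rho(x)/(2-\alpha)$. If $\ell(t)$ is the length of the period containing $t$, then for all $x>0$
$$
\mathbb P(\ell(0)>x)=x\bar F(x)+\rho(x)\le C\rho(x),\qquad \mathbb E[U_j^2;U_j\le x]\le C\kappa(x).\tag{2.1}
$$
Constants $C$ may change from line to line.

The periods $J=[s,s+x)$ form a point process whose mean measure $\nu$ equals $\mu^{-1}ds\,F_j(dx)$ on type $j$. Under the Palm law $\mathbb P_J$, the period $J$ is present, and the periods on its two sides have alternating types and independent lengths with laws $F_1,F_2$. The same description holds conditionally on the period that covers a fixed time. We write $e_J$ for the value of $\xi$ on $J$.

Let $\Psi(z)=e^{\mathrm iz}-1-\mathrm iz$. For bounded $g$ with compact support, integration first in $t$ and then in $s$ gives
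$$
\Psi\Big(\int_Jg\Big)=-\iint_{s<t,\ s,t\in J}g(s)g(t)\,e^{\mathrm i\int_s^tg}\,ds\,dt.\tag{2.2}
$$
The periods of type $j$ containing $[s,t]$ have $\nu$-measure $\rho_j(t-s)$. Hence
$$
\psi(g):=\int\Psi\Big(e_J\int_Jg\Big)\nu(dJ)=-\sum_je_j^2\iint_{s<t}g(s)g(t)\,e^{\mathrm ie_j\int_s^tg}\rho_j(t-s)\,ds\,dt.\tag{2.3}
$$
Note that $\operatorname{Re}\psi\le0$. Gaigalas and Kaj (2003) describe their intermediate process by double integrals of this kind.

Two elementary facts about sums over a Poisson process will be used. If the terms lie in $[0,c]$, the variance is at most $c$ times the mean. A centered sum is asymptotically normal if its terms are bounded by a constant of smaller order than its standard deviation.

Finally, a family $X_{T,\delta}$ is called *negligible* if $\lim_{\delta\downarrow0}\limsup_{T\to\infty}\mathbb P(|X_{T,\delta}|>\epsilon)=0$ for every $\epsilon>0$.

## 3 The model description

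The sessions are the intervals $I_i=[T_i,T_i+V_i)$. The $T_i$ are Poisson points of rate $\lambda$, and the lifetimes $V_i>0$ are i.i.d. copies of $V$, with distribution $G$. Session $i$ carries a copy $W_i$ of $W$. Arrivals, lifetimes and sources are independent.

In the *stationary* system the arrivals occur on $\mathbb R$, we require $\mathbb EV<\infty$, and we write $\bar G_I(x)=\int_x^\infty\bar G$. In the *initially empty* system the arrivals occur on $[0,\infty)$. Put
$$
A(t)=\sum_i\int_0^tW_i\mathbf 1_{I_i},\qquad B(t)=\sum_i|I_i\cap[0,t]|.
$$
The randomly centered workload of Rolls (2010) is
$$
Y(t)=A(t)-\mu_WB(t)=\sum_i\int_0^t\xi_i\mathbf 1_{I_i}.
$$
We always assume that $\lambda=\lambda_T$ satisfies $\lambda T\to\infty$. The convergence statements also hold along sequences of $T$.

The first two theorems use the following assumption.

**(B)** $\bar G$ is regularly varying with index $-\beta$, where $0<\beta<3-\alpha$. The system is stationary if $\beta>1$ and initially empty if $\beta\le1$.

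Under (B), put $\gamma=\alpha+\beta-1$ and, for $0\le s<t$,
$$
n_T=\begin{cases}\lambda\bar G_I(T),&\beta>1,\\ \lambda T\bar G(T),&\beta\le1,\end{cases}\qquad
k(s,t)=\begin{cases}(t-s)^{1-\beta},&\beta>1,\\ \int_{t-s}^tx^{-\beta}dx,&\beta\le1.\end{cases}
$$
The regime is determined by
$$
\eta_T=n_T\,\rho(T).
$$
This is the order of the expected number of sessions that stay in one state for a fixed fraction of $[0,T]$.

## 4 Main results

For a step function $f=\sum_lc_l\mathbf 1_{[0,t_l)}$, write $\int f\,dZ=\sum_lc_lZ(t_l)$. For $0<\eta\le\infty$, let $Z_\eta$ be the process with
$$
\log\mathbb Ee^{\mathrm i\int f\,dZ_\eta}=-\sum_jp_je_j^2\iint_{0<s<t}f(s)f(t)\exp\Big(\frac{\mathrm ie_j}{\sqrt\eta}\int_s^tf\Big)(t-s)^{1-\alpha}k(s,t)\,ds\,dt,\tag{4.1}
$$
where $1/\sqrt\infty=0$. Its existence follows from the proof below.

**Theorem 4.1.** *Assume (A) and (B).*

*(i) If $\eta_T\to\eta\in(0,\infty]$, the finite-dimensional distributions of $Y(T\,\cdot)/(T\sqrt{\eta_T})$ converge to those of $Z_\eta$.*

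*(ii) There are constants $a_T>0$ for which $Y(T)/a_T$ has a nondegenerate normal limit if and only if $\eta_T\to\infty$.*

The process $Z_\infty$ is Gaussian and self-similar with index $H=(4-\alpha-\beta)/2$. For $\beta>1$ it is fBm, with variance $2\sigma_0^2/((2-\gamma)(3-\gamma))$ at time 1. For $\beta>1$ and $\eta<\infty$, (2.2) shows that $Z_\eta=\eta^{-1/2}(e_1P_1+e_2P_2)$ with independent intermediate Telecom processes $P_j$. Here $P_j(t)$ is the compensated sum of $|[s,s+x)\cap[0,t]|$ over Poisson points of intensity $\eta p_j\gamma(\gamma-1)x^{-\gamma-1}ds\,dx$.

For $1<\theta<2$, let $L_\theta$ be the stable Lévy motion with
$$
\log\mathbb Ee^{\mathrm izL_\theta(1)}=\omega_\theta(z):=\Gamma(2-\theta)\sum_jp_j(-\mathrm ie_jz)^\theta=-\sum_jp_je_j^2z^2\int_0^\infty e^{\mathrm ie_jzy}y^{1-\theta}dy.\tag{4.2}
$$
The power is the principal one, and the integral is improper ($z\ne0$). Choose $w_T\to\infty$ with $\lambda T\bar G(w_T)\to1$. Let $\Pi_n$ be a Poisson process on $(0,\infty)^2$ with intensity $n\,ds\,\beta x^{-\beta-1}dx$.

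**Theorem 4.2.** *Assume (A), (B) and $\eta_T\to0$. In each row below, let $a=a_T$ be the unique positive solution of $a/\rho(a)=d$.*

| Row | Condition | $d$ | $\theta$ | $\Theta(t)$ |
|---|---|---|---|---|
| 1 | $\beta>1$ | $\lambda T\bar G_I(a)$ | $\alpha+\beta-1$ | $t$ |
| 2 | $\beta=1$ | $\lambda T\int_a^{T\wedge w_T}\bar G$ | $\alpha$ | $t$ |
| 3 | $\beta<1$, $n_T\to\infty$ | $Tn_T$ | $\alpha$ | $t^{2-\beta}/((1-\beta)(2-\beta))$ |
| 4 | $\beta<1$, $n_T\to n\in(0,\infty)$ | $Tn_T$ | $\alpha$ | $n^{-1}\sum_{(s,x)\in\Pi_n}x\wedge(t-s)_+$ |
| 5 | $\beta<1$, $n_T\to0$ | $w_T$ | $\alpha$ | $\sum_{(s,x)\in\Pi_1,\ s\le t}x$ |

*Then the finite-dimensional distributions of $Y(T\,\cdot)/a$ converge to those of $L_\theta(\Theta(\cdot))$, with $L_\theta$ and $\Theta$ independent.*

In row 5, $\Theta$ is a $\beta$-stable subordinator, so the limit is a strictly $\alpha\beta$-stable Lévy motion. Under (B), every sequence $T\to\infty$ has a subsequence covered by one of these two theorems.

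**Theorem 4.3.** *Assume (A), and consider the stationary system with any lifetime distribution of finite mean. Put $D(x)=\int_0^x\rho\,\bar G_I$.*

*(i) Suppose $D$ is slowly varying, and define $a>0$ by*
$$
a^2=\begin{cases}\lambda T\,\mathbb E\Sigma(V),&D(\infty)<\infty,\\ 2\sigma_0^2\lambda T\,D(a\wedge T),&D(\infty)=\infty.\end{cases}
$$
*For every rate with $\lambda T\to\infty$, the finite-dimensional distributions of $Y(T\,\cdot)/a$ converge to those of standard Brownian motion.*

*(ii) Conversely, if this convergence holds with some normalization for $\lambda=T^2$, as $T\to\infty$ through the reals, then $D$ is slowly varying.*

Part (i) applies whenever $\bar G$ is regularly varying with index $-\beta$ and $\alpha+\beta\ge3$. Under (A), the iterated limits of Rolls follow from Theorems 4.1(i) and 4.3(i) by letting $\lambda_T$ grow fast enough.

Section 4.1 analyzes a single source. Section 4.2 sums over the sessions and studies their counts. Section 4.3 proves the three theorems.

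### 4.1 Limit results for one source

For an interval $I$ and a bounded function $h$, define the seminorm
$$
[h]_I=\sup\Big(\sum_l\Big|\int_{t_{l-1}}^{t_l}h\Big|^3\Big)^{1/3}\le\int_I|h|,
$$
with the supremum over partitions of $I$. Suppose a step function $f$ vanishes outside $I$ and has total variation at most $K$ on $\mathbb R$. Then
$$
|f|\le K,\qquad\Big|\int fh\Big|\le K[h]_I,\qquad\int|f(u+x)-f(u)|\,du\le K|x|.\tag{4.3}
$$

Let $\mu_j^b=\mathbb E[U_j;U_j\le b]$, and fix $b_0\ge1$ with $\mu_j^{b_0}\ge\mu_j/2$ for both $j$. Given $b\ge b_0$, call a period *long* if its length exceeds $b$, and *short* otherwise. Let $\xi^b$ equal $e_j^b=e_j\mu_j/\mu_j^b$ on short periods of type $j$, and zero on long periods. Put $\zeta^b=\xi-\xi^b$. Both processes are stationary, centered and bounded uniformly in $b$. By (2.1),
$$
|e_j-e_j^b|\le C\rho(b),\qquad\mathbb E|\zeta^b(0)|+\mathbb E\zeta^b(0)^2\le C\rho(b).\tag{4.4}
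$$

**Lemma 4.1.** *If $|I|=v$, then $\mathbb E[\xi]_I^2\le Cv\kappa(v)$. If $v\ge b\ge b_0$, then $\mathbb E[\xi^b]_I^2\le Cv\kappa(b)$.*

*Proof.* Take $I=[0,v]$ and start with the second bound. A cycle is an on period together with the following off period. Let $M$ be the number of cycles starting in $(0,v]$, so that $\mathbb EM=v/\mu$. Let $X_l$ and $X_l^*$ be the integrals of $\xi^b$ and $|\xi^b|$ over the $l$th cycle starting after time 0. These pairs are i.i.d., with
$$
\mathbb EX_l=e_1\mu_1+e_2\mu_2=0,\qquad \mathbb E(X_l^*)^2\le C\kappa(b).
$$
The event $\{l\le M\}$ is decided before cycle $l$. Thus $S_n=\sum_{l\le n\wedge M}X_l$ is a martingale, and both $\sup_n\mathbb ES_n^2$ and $\mathbb E\sum_{l\le M}(X_l^*)^2$ are at most $Cv\kappa(b)$.

Let $X_0^*$ be the integral of $|\xi^b|$ from 0 to the start of the first cycle. At most two periods are involved, so
$$
\mathbb E(X_0^*)^2\le C\,\mathbb E[\ell(0)^2;\ell(0)\le b]+C\kappa(b)\le Cb\kappa(b).
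$$
Split each increment of a partition into complete cycles and at most two incomplete ones. The incomplete pieces are disjoint, which gives
$$
[\xi^b]_I\le X_0^*+\|S\|_{3\text{-var}}+C\Big(\sum_{l\le M}(X_l^*)^2\Big)^{1/2},
$$
where $\|S\|_{3\text{-var}}=\sup_{n_0<n_1<\cdots}(\sum_l|S_{n_l}-S_{n_{l-1}}|^3)^{1/3}$. Lépingle's (1976) martingale inequality states that $\mathbb E\|S\|_{3\text{-var}}^2\le C\sup_n\mathbb ES_n^2$. This proves the second bound.

For $v\ge b_0$, the first bound follows from $[\xi]_I\le[\xi^v]_I+\int_I|\zeta^v|$, (4.4) and $v\rho(v)\le\kappa(v)$. For $v<b_0$, use $[\xi]_I\le v\le\kappa(v)/\rho(b_0)$. ∎

The next lemma replaces the periods of a source by a Poisson process. Its error is small relative to $q$, which allows it to be summed over any number of sessions.

**Lemma 4.2.** *For all $K,\epsilon>0$ there is $m_0$ with the following property. Let $f$ be a step function of total variation at most $K$ that vanishes outside an interval of length $v$. Let $a>0$, and suppose*
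$$
m:=v\wedge a\ge m_0,\qquad q:=v\kappa(m)/a^2\le K.
$$
*Then*
$$
\Big|\mathbb E\exp\Big(\frac{\mathrm i}a\int f\xi\Big)-e^{\psi(f/a)}\Big|\le\epsilon q.
$$

*Proof.* It suffices to show that the left side is $o(q)$ along any sequence of such $(f,v,a)$ with $m\to\infty$. We have $(v/a)\wedge1=m/a$ and, for fixed $c>0$,
$$
\frac{vm\rho(cm)}{a^2}\sim(2-\alpha)c^{1-\alpha}q,\qquad\frac{v\rho(m)}m\le1\vee K.\tag{4.5}
$$
For the last inequality, consider $m=v$ and $m=a$ separately.

Fix $\delta\in(0,1)$ and put $b=\delta m$. Constants $C$ below do not depend on $\delta$. Define
$$
\chi=\xi\mathbf 1_{\{\ell>b\}},\qquad Z=\frac1a\int f\xi,\qquad X=\frac1a\int f\,(\chi-\mathbb E\chi(0)).
$$
With $x_J=a^{-1}e_J\int_Jf$, we have $X=\sum_{|J|>b}x_J-\int_{|J|>b}x_J\,\nu(dJ)$. Put $\psi_b(z)=\int_{|J|>b}\Psi(zx_J)\,\nu(dJ)$.

*Step 1: removing the short periods.* Let $h_j$ be the indicator of the short periods of type $j$. Then $\xi-\chi=\xi^b+\sum_j(e_j-e_j^b)h_j$. The process $h_j$ differs from $W$ or $1-W$ only on long periods. Lemma 4.1, (4.3) and (2.1) therefore give
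$$
\operatorname{Var}\int fh_j\le Cv\kappa(v)+Cv^2\rho(b)=o(v^2).
$$
Since $Z-X$ is centered, Lemma 4.1, (4.4) and (4.5) yield
$$
\mathbb E(Z-X)^2\le\frac{Cv\kappa(b)+o(v^2\rho(b)^2)}{a^2}\le(C\delta^{2-\alpha}+o(1))q.
$$

Next write $Z=Z'+Z''$ according to $\xi=\xi^m+\zeta^m$. Then $\mathbb E(Z')^2\le Cq$, $|Z''|\le Cv/a$ and $\mathbb E|Z''|\le Cv\rho(m)/a$. It follows that
$$
\mathbb E(Z^2\wedge1)\le Cq+C(m/a)\,\mathbb E|Z''|\le Cq.
$$
With $Q=X-Z$, we have the identity
$$
e^{\mathrm iX}-e^{\mathrm iZ}=e^{\mathrm iZ}\Psi(Q)+\mathrm iQ(e^{\mathrm iZ}-1)+\mathrm iQ.
$$
Take expectations and apply the Cauchy–Schwarz inequality to get
$$
|\mathbb Ee^{\mathrm iX}-\mathbb Ee^{\mathrm iZ}|\le(C\delta^{1-\alpha/2}+o(1))q.\tag{4.6}
$$
Also $x_J^2\le Ka^{-2}|J|\int_J|f|$. By Fubini's theorem and (2.1),
$$
|e^{\psi(f/a)}-e^{\psi_b(1)}|\le\frac12\int_{|J|\le b}x_J^2\,\nu(dJ)\le\frac{Cv\kappa(b)}{a^2}\le(C\delta^{2-\alpha}+o(1))q.\tag{4.7}
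$$

*Step 2: a differential inequality.* Let $\phi(z)=\mathbb Ee^{\mathrm izX}$ for $0\le z\le1$. The variable $X$ is bounded, and the defining formula of the Palm law gives
$$
\phi'(z)=\mathrm i\int_{|J|>b}x_J\big(\mathbb E_Je^{\mathrm izX}-\phi(z)\big)\nu(dJ).
$$
Consequently,
$$
|\phi'(z)-\psi_b'(z)\phi(z)|\le\int_{|J|>b}|x_J|\Delta_J\,\nu(dJ),\qquad\Delta_J:=\sup_{0\le z\le1}|\mathbb E_Je^{\mathrm iz(X-x_J)}-\phi(z)|.\tag{4.8}
$$
Since $|X|$ and $|x_J|$ are at most $Cv/a$, we always have $\Delta_J\le Cm/a$. Moreover, for every $y>0$,
$$
\int_{|J|>y}|x_J|\,\nu(dJ)\le Cv\rho(y)/a.\tag{4.9}
$$

*Step 3: the coupling.* Let $J=[s,s+x)$ have type $j$, and take a stationary source. If its period covering $s$ has type $j$, call that period $J^*$. Otherwise, let $J^*$ be the union of that period and its two neighbors. Write $J^*=[s^*,t^*)$. The law of $|J^*|$ depends only on $j$.

Delete $J^*$. Translate the part on its left by $s-s^*$ and the part on its right by $s+x-t^*$, and insert $J$ in the gap. The resulting source has law $\mathbb P_J$. Let $\chi'$ be its process $\chi$, set to zero on $J$. By (4.3),
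$$
\Big|\int f\chi'-\int f\chi\Big|\le2K|J^*|+\int|f(u+x)-f(u)|\,|\chi(u)|\,du.
$$
The left side is also at most $2Kv$, and the last integral has mean at most $Cx\rho(b)$. Therefore
$$
\Delta_J\le\frac Ca\big(\mathbb E(|J^*|\wedge m)+x\rho(b)\big).
$$
For fixed $M$, this is $o(m/a)$ uniformly over $|J|\le Mm$.

Split the integral in (4.8) at $|J|=Mm$. By (4.9) and (4.5), it is at most $(o(1)+CM^{1-\alpha})q$. As $M$ is arbitrary, it is $o(q)$.

For fixed $\delta$, the quantity $|\psi_b(z)|\le C(m/a)\int_{|J|>b}|x_J|\,d\nu$ is bounded uniformly in $z\in[0,1]$. Integrating $(e^{-\psi_b}\phi)'$ over $[0,1]$ now gives $\phi(1)-e^{\psi_b(1)}=o(q)$. Combine this with (4.6) and (4.7), and let $\delta\downarrow0$. ∎

Take $f=\mathbf 1_{[0,v)}$ in the lemma, multiply by $a^2$, and let $a\to\infty$. By (2.3), we recover the variance asymptotics of Taqqu, Willinger and Sherman (1997):
$$
\Sigma(v)\sim2\sigma_0^2\kappa_2(v)\quad(v\to\infty),\qquad\kappa_2(v):=\int_0^v(v-x)\rho(x)\,dx\in\big[\tfrac12v\kappa(v),\,v\kappa(v)\big].\tag{4.10}
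$$

### 4.2 The conditional law and the session counts

Let $\mathcal S$ be the $\sigma$-field of the sessions. Define
$$
N(s,t)=\#\{i:[s,t]\subset I_i\},\qquad B_x(t)=\int_0^tN(u,u+x)\,du.
$$
Fix $t_0>0$, and put
$$
\tau=Tt_0,\qquad v_i=|I_i\cap[0,\tau]|,\qquad R(b)=\sum_iv_i\kappa(v_i\wedge b).
$$
We have $B_x(\tau)\ge\sum_i(v_i-x)_+$. Integrate the $i$th term against $\rho$ over $x\le(v_i\wedge b)/2$ and use the concavity of $\kappa$. This gives
$$
R(b)\le4\int_0^{b\wedge\tau}\rho(x)B_x(\tau)\,dx.\tag{4.11}
$$
The same bound holds for any window $[s,t]$, with $t-s$ and $B_x(t)-B_x(s)$ in place of $\tau$ and $B_x(\tau)$.

For $b\ge b_0$, write $Y=Y^b+\hat Y^b$, where $\hat Y^b(t)=\sum_{i:v_i>b}\int_0^t\zeta_i^b\mathbf 1_{I_i}$. Lemma 4.1 and (4.4) give
$$
\sup_{t\le\tau}\mathbb E[Y^b(t)^2\mid\mathcal S]\le CR(b),\qquad\mathbb E\Big[\sup_{t\le\tau}|\hat Y^b(t)|\Bigm|\mathcal S\Big]\le\frac{CR(b)}b.\tag{4.12}
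$$
These bounds hold for any family of sessions, as does the next result.

**Theorem 4.4.** *Assume (A). For each $T$, let the sessions be any random family of intervals that is independent of the sources and has finitely many members meeting $[0,\tau]$. Suppose that $a=a_T\to\infty$, that $R(a)=O_P(a^2)$, and that $R(x)=o_P(a^2)$ for each fixed $x$. Let $f$ be a step function supported in $[0,t_0]$, and put $g(u)=f(u/T)/a$. Then*
$$
\mathbb E\big[e^{\mathrm i\int g\,dY}\bigm|\mathcal S\big]-e^{\Lambda(g)}\to0\quad\text{in }L^1,
$$
*where*
$$
\Lambda(g)=-\sum_je_j^2\iint_{s<t}g(s)g(t)\,e^{\mathrm ie_j\int_s^tg}\rho_j(t-s)N(s,t)\,ds\,dt.\tag{4.13}
$$

*Proof.* By (2.3), $\Lambda(g)=\sum_i\psi(g\mathbf 1_{I_i})$. Both terms in the assertion are thus products, over the sessions, of factors of modulus at most one. Their difference is at most the sum of the differences of the factors.

The functions $f(\cdot/T)\mathbf 1_{I_i}$ have uniformly bounded variation. Take $K$ above this bound, fix $\epsilon>0$, and let $m_0$ be as in Lemma 4.2. For large $T$, on the event $\{R(a)\le Ka^2\}$, the sessions with $v_i\ge m_0$ contribute at most $\epsilon K$.

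If $v_i<m_0$, both factors are within $Cv_i^2/a^2$ of 1. These sessions contribute at most $CR(m_0)/(\rho(m_0)a^2)=o_P(1)$. Letting $\epsilon\downarrow0$ and then $K\to\infty$ proves convergence in probability. Boundedness gives convergence in $L^1$. ∎

We now return to Poisson sessions. The first lemma below serves the fast and intermediate rates, and the second serves the slow rates.

**Lemma 4.3.** *Assume (A) and (B), and put $k_T(s,t)=\mathbb EN(Ts,Tt)/n_T$. For each $\delta>0$, $k_T\to k$ uniformly on $\{s\ge0,\ s+\delta\le t\le t_0\}$. There is $c>0$ such that, for all large $T$,*
$$
\int_0^\delta\frac{\rho(Ty)}{\rho(T)}\sup_{0\le s\le t_0}k_T(s,s+y)\,dy\le C\delta^c,\qquad0<\delta\le t_0.\tag{4.14}
$$

*Proof.* We have $k_T(s,t)=\bar G_I(T(t-s))/\bar G_I(T)$ if $\beta>1$, and $k_T(s,t)=\int_{t-s}^t\bar G(Tx)\,dx/\bar G(T)$ if $\beta\le1$. The uniform convergence theorem gives the first claim.

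If $\beta\le1$, put $r=1-\alpha/2\in(0,1/2)$. For $s,y\le t_0$, Karamata's theorem gives
$$
k_T(s,s+y)\le y^{-r}\int_0^{2t_0}x^r\frac{\bar G(Tx)}{\bar G(T)}dx\le Cy^{-r}.
$$
Let $\Phi(x)=\int_0^xy^{-r}\rho(y)\,dy$ in this case, and $\Phi(x)=\int_0^x\rho\,\bar G_I$ if $\beta>1$. In both cases $\Phi$ is regularly varying with positive index, and $\Phi(x)=O(\sqrt x)$ at zero. The left side of (4.14) is at most $C\Phi(T\delta)/\Phi(T)$.

Take $c>0$ smaller than both $1/2$ and the index of $\Phi$. Potter's bounds give (4.14) when $T\delta$ exceeds a fixed constant. For the remaining $\delta$, use $\Phi(T\delta)\le C(T\delta)^c$ and $T^c\le\Phi(T)$. ∎

**Lemma 4.4.** *In the setting of Theorem 4.2, put $\Theta_T(t,y)=B_{ay}(Tt)/d$. Then $a\to\infty$, $a=o(T)$, and the following hold.*

*(a) $\Theta_T(\cdot,1)\to\Theta$ in finite-dimensional distributions, and $\Theta_T(t,y)-y^{\alpha-\theta}\Theta_T(t,1)\to0$ in probability for all $t,y>0$.*

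*(b) The family $a^{-2}\int_0^{\delta a}\rho(x)B_x(\tau)\,dx$ is negligible.*

*Proof.* The function $x/\rho(x)$ increases continuously from 0 to $\infty$, and $d$ is continuous and nonincreasing as a function of $a$. Hence $a$ is well defined. At any fixed argument, $d\to\infty$ as $T\to\infty$, so $a\to\infty$. Note also that
$$
\frac{d\,\kappa(\delta a)}{a^2}\to\frac{\delta^{2-\alpha}}{2-\alpha}.\tag{4.15}
$$

*Case $\beta>1$.* If $a\ge\epsilon T$, the equation for $a$ gives $\epsilon\le\lambda\rho(\epsilon T)\bar G_I(\epsilon T)=O(\eta_T)$. Thus $a=o(T)$. Next,
$$
\mathbb E\Theta_T(t,y)=t\,\bar G_I(ay)/\bar G_I(a)\to ty^{1-\beta}.
$$
Sessions with $V_i>Ma$ contribute at most $t\,\mathbb E[V;V>Ma]/\bar G_I(a)\to\beta tM^{1-\beta}$ to this mean. Every other session contributes at most $Ma/d=M\rho(a)\to0$ to $\Theta_T(t,y)$, so the sum over those sessions has vanishing variance. Letting $M\to\infty$ proves (a). By Karamata's theorem, the mean of the variable in (b) tends to $t_0\delta^{2-\gamma}/(2-\gamma)$, which proves (b).

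*Case $\beta=1$.* Put $\bar w=T\wedge w_T$ and $h=\int_a^{\bar w}\bar G$, so that $d=\lambda Th$. If $a\ge\epsilon\bar w$, then $\epsilon=O(\lambda T\bar G(\bar w)\rho(\bar w))$. The expression inside is $\eta_T$ if $\bar w=T$, and is asymptotic to $\rho(w_T)$ otherwise. Hence $a=o(\bar w)$.

Since $x\bar G(x)$ is slowly varying, it follows that, for fixed $y,c>0$,
$$
a\bar G(a)=o(h),\qquad\bar w\bar G(\bar w)=o(h),\qquad\int_{ay}^{c\bar w}\bar G\sim h.
$$
As $\liminf\lambda T\bar G(\bar w)\ge1$, we also have $\bar w=o(d)$.

Replace each $V_i$ by $V_i\wedge M\bar w$, where $M>t_0+1$. If $\bar w=T$, this changes none of the $B_x(Tt)$ with $x\le T$ and $t\le t_0$. Otherwise it changes them with probability at most $\lambda\tau\bar G(Mw_T)\to t_0/M$. It therefore suffices to treat the truncated system. There, for $x<M\bar w$,
$$
\mathbb EN(Ts,Ts+x)=\lambda\int_x^{(Ts+x)\wedge M\bar w}\bar G.
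$$
Bounded convergence in $s$ gives $\mathbb E\Theta_T(t,y)\to t$. The variance is $O(\bar w/d)\to0$, which proves (a).

For $x\le a$ we have $\mathbb EB_x(\tau)\le\lambda\tau\int_x^a\bar G+(t_0+o(1))d$. The contribution of the first term to the mean in (b) is at most
$$
a^{-2}\lambda\tau\int_0^a\kappa\,\bar G=O\big(\lambda T\rho(a)\bar G(a)\big)=O\big(a\bar G(a)/h\big)\to0.
$$
The second term is handled by (4.15).

*Case $\beta<1$.* Put $\bar w=T$ in rows 3 and 4, and $\bar w=w_T$ in row 5. In row 5, $n_T\to0$ implies $w_T=o(T)$. In all three rows $d\sim\lambda T\bar w\bar G(\bar w)$ and $d\rho(\bar w)/\bar w\to0$, so $a=o(\bar w)$. Consequently,
$$
\mathbb E|B(Tt)-B_{ay}(Tt)|\le\lambda Tt\,\mathbb E(V\wedge ay)=O(\lambda Ta\bar G(a))=o(d).
$$
For (a) it remains to show that $B(T\,\cdot)/d\to\Theta$ in finite-dimensional distributions. Part (b) then follows from $B_x\le B$ and (4.15).

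In row 3, $\mathbb EB(Tt)=\lambda\int_0^{Tt}\int_0^u\bar G(x)\,dx\,du\sim d\,\Theta(t)$. Each session contributes at most $Tt=o(d)$, so the variance is $o(d^2)$.

In rows 4 and 5, write
$$
\frac{B(Tt)}d=\frac{\bar w}d\sum_i\min\Big\{\frac{V_i}{\bar w},\ \frac T{\bar w}\Big(t-\frac{T_i}T\Big)_+\Big\}.
$$
On $[0,t_0]\times(\epsilon,\infty)$, the Poisson points $(T_i/T,V_i/\bar w)$ converge in law to $\Pi_n$ in row 4 and to $\Pi_1$ in row 5, because their finite intensity measures converge. The terms with $V_i\le\epsilon\bar w$ have total mean at most $\lambda\tau\,\mathbb E(V\wedge\epsilon\bar w)/d\to t_0\epsilon^{1-\beta}/(1-\beta)$. Letting $\epsilon\downarrow0$ completes the proof. ∎

### 4.3 Proof of main results

*Proof of Theorem 4.1(i).* Put $a=T\sqrt{\eta_T}$. By (4.11) and (4.14), $\mathbb ER(\delta T)\le C\delta^ca^2$ for $\delta\le t_0$. Since $R(a)\le R(\tau)$, Theorem 4.4 applies. A change of variables gives
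$$
\Lambda(g)=-\sum_je_j^2\iint_{0<s<t<t_0}f(s)f(t)\exp\Big(\frac{\mathrm ie_j}{\sqrt{\eta_T}}\int_s^tf\Big)\frac{\rho_j(T(t-s))}{\rho(T)}\frac{N(Ts,Tt)}{n_T}\,ds\,dt.
$$
The part with $t-s<\delta$ has $L^1$ norm at most $C\delta^c$, by (4.14).

On the remaining part, $N(Ts,Tt)$ is Poisson with mean $n_Tk_T(s,t)$, and $n_T=\eta_T/\rho(T)\to\infty$. Thus $\mathbb E|N(Ts,Tt)/n_T-k(s,t)|\to0$ uniformly there. The kernel $(t-s)^{1-\alpha}k(s,t)$ is integrable, so $\Lambda(g)$ converges in $L^1$ to the right side of (4.1). That expression is continuous in the coefficients of $f$. Since $\operatorname{Re}\Lambda\le0$, Theorem 4.4 and Lévy's continuity theorem finish the proof. ∎

*Proof of Theorem 4.2.* By (4.11) and Lemma 4.4(b), $R(\delta a)/a^2$ is negligible. Concavity gives $R(a)\le R(\delta a)/\delta$. Hence Theorem 4.4 applies.

Let $f=f_l$ on $[s_{l-1},s_l)$, where $0=s_0<\dots<s_r=t_0$. In (4.13), write $(s,t)=(u,u+x)$ and split the range of $x$ at $\delta a$ and $a/\delta$. The range $x<\delta a$ is negligible by Lemma 4.4(b).

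Consider $x>a/\delta$. For fixed $u$, the function $x\mapsto\rho_j(x)N(u,u+x)$ is nonnegative and nonincreasing. The function $x\mapsto e_jg(u+x)\exp(\mathrm ie_j\int_u^{u+x}g)$ has a primitive of modulus one. Integration by parts in $x$ bounds this range by
$$
\frac Ca\,\rho(a/\delta)B_{a/\delta}(\tau)\le C\frac{\rho(a/\delta)}{\rho(a)}\Theta_T(t_0,1).
$$
This is negligible, because $\rho(a/\delta)/\rho(a)\to\delta^{\alpha-1}$.

In the middle range put $x=ay$. Suppose $u/T\in[s_{l-1},s_l)$ is farther than $a/(\delta T)$ from $s_l$. Then
$$
g(u)g(u+x)\,e^{\mathrm ie_j\int_u^{u+x}g}=a^{-2}f_l^2e^{\mathrm ie_jf_ly}.
$$
The other values of $u$ contribute at most a constant, depending on $\delta$, times the increments of $\Theta_T(\cdot,\delta)$ over intervals shrinking to the $s_l$. These are $o_P(1)$, by monotonicity, Lemma 4.4(a) and the continuity in probability of $\Theta$. The middle range therefore equals
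$$
-\sum_{l,j}e_j^2f_l^2\int_\delta^{1/\delta}e^{\mathrm ie_jf_ly}\frac{\rho_j(ay)}{\rho(a)}\big(\Theta_T(s_l,y)-\Theta_T(s_{l-1},y)\big)dy+o_P(1).
$$
Since $\Theta_T$ is monotone in $y$, the second convergence in Lemma 4.4(a) is uniform on $[\delta,1/\delta]$. So is the convergence $\rho_j(ay)/\rho(a)\to p_jy^{1-\alpha}$. Letting $\delta\downarrow0$ and using (4.2), we obtain
$$
\Lambda(g)=\sum_l\omega_\theta(f_l)\big(\Theta_T(s_l,1)-\Theta_T(s_{l-1},1)\big)+o_P(1).
$$
Thus $\mathbb Ee^{\Lambda(g)}\to\mathbb E\exp\sum_l\omega_\theta(f_l)(\Theta(s_l)-\Theta(s_{l-1}))$. This is the joint characteristic function of the increments of $L_\theta\circ\Theta$. ∎

*Proof of Theorem 4.1(ii).* Sufficiency is part (i). If $\eta_T\not\to\infty$, then along a subsequence $Y(T)$, suitably normalized, converges to $Z_\eta(1)$ with $\eta<\infty$ or to $L_\theta(\Theta(1))$. The first has a positive fourth cumulant by (4.1). The second has an infinite second moment, since $\Theta(1)>0$ almost surely. Neither is normal or degenerate, so the convergence of types theorem excludes a nondegenerate normal limit. ∎

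*Proof of Theorem 4.3.* (i) If $D(\infty)<\infty$, then $\mathbb E\Sigma(V)\le C\,\mathbb E\kappa_2(V)=CD(\infty)<\infty$. Also $\Sigma(v)\ge v^2\sum_je_j^2\rho_j(v)>0$. If $D(\infty)=\infty$, then $a$ is well defined because $D(x\wedge T)/x^2$ decreases strictly from $\infty$ to 0. In both cases $m=a\wedge T\to\infty$, and $a^2$ has the exact order $\lambda TD(m)$.

By monotonicity and slow variation,
$$
x\rho(x)\bar G_I(x)\le2\big(D(x)-D(x/2)\big)=o(D(x)).
$$
Also $\mathbb E[V;V>x]\le2\bar G_I(x/2)$. Hence $\kappa(m)\mathbb E[V;V>\delta m]=o(D(m))$ for every $\delta>0$. Letting $\delta$ decrease slowly with $T$, we find $b=b_T\to\infty$ such that
$$
b=o(m),\qquad D(b)\sim D(m),\qquad\kappa(m)\,\mathbb E[V;V>b]=o(D(m)).\tag{4.16}
$$

Write $Y=Y'+Y''$, where $Y'$ comes from the sessions with $V_i\le b$. Let $R''$ be the function $R$ formed from the other sessions. Then
$$
\mathbb ER''(a)\le\kappa(a\wedge\tau)\,\lambda\tau\,\mathbb E[V;V>b]=o(a^2).\tag{4.17}
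$$
By (4.12) at level $a$, $Y''(Tt)/a\to0$ in probability.

Since $D(b)=\mathbb E\int_0^b\rho(x)(V-x)_+dx$, we have
$$
0\le D(b)-\mathbb E[\kappa_2(V);V\le b]\le\kappa(b)\,\mathbb E[V;V>b]=o(D(b)).
$$
With (4.10) and (4.16), this gives $\lambda T\,\mathbb E[\Sigma(V);V\le b]\sim a^2$ when $D(\infty)=\infty$. When $D(\infty)<\infty$, the same relation follows from monotone convergence.

For $s<t$, separate the sessions lying inside $[Ts,Tt]$ from those covering an endpoint. This yields
$$
\operatorname{Var}\big(Y'(Tt)-Y'(Ts)\big)=\lambda T(t-s)\,\mathbb E[\Sigma(V);V\le b]+O(\lambda bD(b))\sim a^2(t-s).
$$
So the covariances of $Y'(T\,\cdot)/a$ converge to those of Brownian motion. Every linear combination of its values is a centered Poisson sum with terms $O(b/a)=o(1)$. This proves (i).

(ii) We may assume $D(\infty)=\infty$. We have $\operatorname{Var}Y(t)=\lambda\mathcal V(t)$, where
$$
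\mathcal V(t)=\int_{\mathbb R}\mathbb E\,\Sigma\big(|[u,u+V)\cap[0,t]|\big)du.
$$
With $\kappa_2(v)$ in place of $\Sigma(v)$, this integral equals $\int_0^tD$. With $v$ in place of $\Sigma(v)$, it equals $t\,\mathbb EV=o(\int_0^tD)$. By (4.10), $|\Sigma(v)-2\sigma_0^2\kappa_2(v)|\le\epsilon\kappa_2(v)+C_\epsilon v$ for every $\epsilon>0$. Hence $\mathcal V(t)\sim2\sigma_0^2\int_0^tD$.

For $\lambda=T^2$, the terms of $Y(Tt)$ are at most $Tt=o(\sqrt{\lambda\mathcal V(Tt)})$ in modulus. Thus $Y(Tt)/\sqrt{\lambda\mathcal V(Tt)}$ is asymptotically standard normal. A Brownian limit then forces $\mathcal V(Tt)/\mathcal V(T)\to t$, by convergence of types. So $\int_0^tD$ is regularly varying with index 1, and the monotone density theorem shows that $D$ is slowly varying. ∎

## 5 Weak convergence

Lemma 4.1 controls the 3-variation of each source. A standard chaining argument turns this into a maximal inequality for their sum.

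**Lemma 5.1.** *Let $h_1,\dots,h_n$ be independent, bounded, measurable, centered processes on $I=[s,t]$. For $p=2,4$ and an absolute constant $C$,*
$$
\mathbb E\sup_{u\in I}\Big|\sum_i\int_s^uh_i\Big|^p\le C\,\mathbb E\Big(\sum_i[h_i]_I^2\Big)^{p/2}.
$$

*Proof.* By symmetrization and conditioning, it suffices to treat $\varepsilon_ih_i$, with independent random signs $\varepsilon_i$ and deterministic $h_i$. We may assume that $c_i=[h_i]_I>0$ and $\sum c_i^2=1$.

Let $\pi_i(u)=[h_i]_{[s,u]}^3/c_i^3$ and $\pi=\sum c_i^2\pi_i$. These functions increase from 0 to 1. For $u<u'$, superadditivity of $[h_i]^3$ and Jensen's inequality give
$$
\sum_i\Big(\int_u^{u'}h_i\Big)^2\le\sum_ic_i^2\big(\pi_i(u')-\pi_i(u)\big)^{2/3}\le\big(\pi(u')-\pi(u)\big)^{2/3}.
$$
The signed sum is therefore sub-Gaussian for the pseudometric $|\pi(u)-\pi(u')|^{1/3}$. This has diameter at most 1 and covering numbers $\mathcal N(\epsilon)\le1+\epsilon^{-3}$. Dudley's entropy bound [van der Vaart and Wellner (1996), Corollary 2.2.5] bounds the sub-Gaussian norm of the supremum by $C\int_0^1\sqrt{\log(1+\mathcal N(\epsilon))}\,d\epsilon$, which is bounded by an absolute constant. ∎

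Together with Lemma 4.1, this improves the first bound in (4.12) to
$$
\mathbb E\Big[\sup_{t\le\tau}Y^b(t)^2\Bigm|\mathcal S\Big]\le CR(b).\tag{5.1}
$$

### 5.1 Weak convergence to the continuous limits

**Theorem 5.1.** *The convergence in Theorems 4.1(i) and 4.3(i) holds weakly in $C[0,\infty)$ with the topology of locally uniform convergence.*

*Proof.* Only tightness on $[0,t_0]$ is needed. In Theorem 4.1(i), use Lemma 4.1, the window version of (4.11), and (4.14). For $s<t\le t_0$ they give
$$
\mathbb E\big(Y(Tt)-Y(Ts)\big)^2\le C\int_0^{T(t-s)}\rho(x)\,\mathbb E\big(B_x(Tt)-B_x(Ts)\big)dx\le CT^2\eta_T(t-s)^{1+c}.
$$
Kolmogorov's criterion gives tightness.

In Theorem 4.3(i), the bounds (4.17), (4.12) and (5.1) show that $\sup_{t\le\tau}|Y''(t)|/a\to0$ in probability. For $Y'$, let $I=[Ts,T(s+h)]$. The sum $\sum_{V_i\le b}[\xi_i\mathbf 1_{I_i}]_I^2$ is a Poisson sum with terms at most $b^2$. By Lemma 4.1, its mean is at most
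$$
C\lambda Th\,\mathbb E[V\kappa(V);V\le b]\le Cha^2.
$$
Its second moment is thus at most $C(h^2a^4+ha^2b^2)$. Apply Lemma 5.1 conditionally on $\mathcal S$ to obtain, uniformly in $s$,
$$
\frac1h\,\mathbb P\Big(\sup_{u\in I}|Y'(u)-Y'(Ts)|>\epsilon a\Big)\le C\epsilon^{-4}\Big(h+\frac{b^2}{a^2}\Big).
$$
The right side vanishes as $T\to\infty$ and then $h\downarrow0$. This is the tightness criterion of Billingsley (1968, Theorem 8.3). ∎

### 5.2 Weak convergence to the stable limits

Here continuous processes converge to a limit with jumps, which rules out the $J_1$ topology. We use $M_1$, as Resnick and van den Berg (2000) did for the infinite source Poisson model.

**Theorem 5.2.** *In rows 1–4 of Theorem 4.2, the convergence holds weakly in $D[0,\infty)$ with the $M_1$ topology.*

*Proof.* For a path $x$ on $[0,t_0]$, let $\operatorname{osc}(x,h)$ be the largest of the following quantities:

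* the distances from $x(t_2)$ to the segment between $x(t_1)$ and $x(t_3)$, over $t_1<t_2<t_3\le t_1+h$;
* the oscillations of $x$ on $[0,h]$ and on $[t_0-h,t_0]$.

Tightness in $M_1$ holds if the supremum norm is bounded in probability and $\operatorname{osc}(\cdot,h)$ is negligible as $h\downarrow0$ [Whitt (2002), Theorem 12.12.3]. The first condition follows from (4.12) and (5.1) at level $a$.

For the second, put $b=\delta a$. By (5.1), $\sup_{t\le\tau}|Y^b(t)|/a$ is negligible as $\delta\downarrow0$. It therefore suffices to treat $\hat Y^b(T\,\cdot)/a$ for fixed $\delta$. Constants may now depend on $\delta$.

Put $\Omega(I)=d^{-1}\sum_{v_i>b}|I_i\cap[0,\tau]\cap I|$. If $u$ lies in an interval longer than $b$, that interval contains $[u,u+b/2]$ or $[u-b/2,u]$. Hence, for $0\le s<t\le\tau$,
$$
\Omega([s,t])\le2d^{-1}\big(B_{b/2}(t)-B_{b/2}((s-b/2)_+)\big).
$$
The monotone processes $\Theta_T(\cdot,\delta/2)$ converge in finite-dimensional distributions to a multiple of $\Theta$, which has continuous paths in rows 1–4. Since $b=o(T)$, it follows that
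$$
\Omega([0,\tau])=O_P(1),\qquad\sup_{|I|\le3hT}\Omega(I)\ \text{ is negligible as }h\downarrow0.\tag{5.2}
$$
By (4.4), the short periods change $\hat Y^b/a$ over $I$ by at most $C\rho(b)d\,\Omega(I)/a\le C\Omega(I)$. Their contribution thus has a negligible modulus of continuity.

It remains to treat the long periods. For an interval $I\subset[0,\tau]$, let $M_I$ count the pairs $(i,J)$ such that $v_i>b$ and $J$ is a long period of source $i$ meeting $I_i\cap I$. Let $I^+$ be the $b$-neighborhood of $I$. For each session with $v_i>b$ that meets $I$, put $y_i=|I_i\cap I|$. Then
$$
y_i+b\le2\,|I_i\cap[0,\tau]\cap I^+|.
$$
By (2.1), the mean count from source $i$ is at most $y_i\bar F(b)+C\rho(b)\le C(y_i+b)/d$.

Under the Palm law at a counted period, any later counted period of that source starts within time $y_i$ of its end. The mean number of periods starting in that time is at most $C(1+y_i)$, by the linear bound on a renewal function. Each is long with conditional probability at most $\mu\bar F(b)\le C/d$. So the second factorial moment of the count from source $i$ is at most $C((y_i+b)/d)^2$. By independence of the sources,
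$$
\mathbb E[M_I\mid\mathcal S]\le C\Omega(I^+),\qquad\mathbb E[M_I(M_I-1)\mid\mathcal S]\le C\Omega(I^+)^2.
$$

Sum the second bound over the intervals $[lhT,(l+2)hT]\cap[0,\tau]$, $l\ge0$. For large $T$ the sum is at most $C\Omega([0,\tau])\sup_{|I|\le3hT}\Omega(I)$, which is negligible by (5.2). Apply the first bound to $[0,hT]$ and $[\tau-hT,\tau]$.

Thus, with probability tending to one as $T\to\infty$ and then $h\downarrow0$, each interval of length $hT$ has at most one counted period, and the two end intervals have none. On this event the contribution of the long periods is monotone on every interval of length $hT$ and constant on the end intervals. Its $\operatorname{osc}(\cdot,h)$, after rescaling time, is then zero.

This proves tightness on every $[0,t_0]$. The limit has no fixed discontinuities, so the theorem follows. ∎

## 6 Power-law examples

Suppose $\bar F$ and $\bar G$ are asymptotic to multiples of $x^{-\alpha}$ and $x^{-\beta}$, and let $\lambda=T^c$ with $c>-1$. Put $c_*=\alpha+\beta-2$ and $H=(4-\alpha-\beta)/2$. The theorems give the following table, in which all lines after the second assume $\alpha+\beta<3$.

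| Parameters | Order of normalization | Limit |
|---|---|---|
| $\alpha+\beta>3$ | $T^{(1+c)/2}$ | Brownian motion |
| $\alpha+\beta=3$ | $(T^{1+c}\log T)^{1/2}$ | Brownian motion |
| $c>c_*$ | $T^{H+c/2}$ | Gaussian; fBm if $\beta>1$ |
| $c=c_*$ | $T$ | $Z_\eta$ with $\eta<\infty$ |
| $\beta>1$, $c<c_*$ | $T^{(1+c)/(\alpha+\beta-1)}$ | $(\alpha+\beta-1)$-stable Lévy motion |
| $\beta=1$, $c<c_*$ | $(T^{1+c}\log T)^{1/\alpha}$ | $\alpha$-stable Lévy motion |
| $\beta<1$, $\beta-1<c<c_*$ | $T^{(2+c-\beta)/\alpha}$ | $L_\alpha$ with a deterministic time change |
| $\beta<1$, $c=\beta-1$ | $T^{1/\alpha}$ | $L_\alpha$ with a continuous random time change |
| $\beta<1$, $c<\beta-1$ | $T^{(1+c)/(\alpha\beta)}$ | $\alpha\beta$-stable Lévy motion |

For $1<\beta<2$, the centered session workload $B$ has an fBm limit as soon as $c>\beta-1$ [Mikosch et al. (2002)]. So when $\alpha+\beta<3$ and $\beta-1<c<c_*$, the session workload is asymptotically Gaussian while the randomly centered workload is asymptotically stable.

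The first three simulation series in Rolls (2010) use $\alpha=1.4$, $\beta=1.2$ and a fixed rate, and they estimate the second-order exponent $H=0.7$. For these indices a Gaussian limit requires $\lambda\gg T^{0.6}$. At a fixed rate the limit in distribution is $1.6$-stable, with normalization of order $T^{0.625}$.

## 7 Conclusions

The two limits found by Rolls behave differently once the arrival rate is tied to the time scale. The Brownian limit holds at every rate with $\lambda T\to\infty$, and among finite-mean lifetime laws it extends exactly to those for which $D$ is slowly varying. The fractional Brownian limit holds exactly when $\eta_T\to\infty$, and otherwise gives way to Telecom or stable limits. Lifetimes with $\beta<1$ produce two further regimes.

Two matters are not settled here. In row 5 of Theorem 4.2 only finite-dimensional convergence is proved. For $\beta=1$ we treated the initially empty system, although a stationary one also exists when $\mathbb EV<\infty$. Theorem 4.4 reduces that case, as well as models with non-Poisson sessions, to a study of the counts $N(s,t)$.

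## References

Billingsley, P. (1968). *Convergence of Probability Measures.* Wiley.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation.* Cambridge Univ. Press.

Chen, L. H. Y. and Xia, A. (2004). Stein's method, Palm theory and Poisson process approximation. *Ann. Probab.* **32**, 2545–2569.

Dombry, C. and Kaj, I. (2011). The on–off network traffic model under intermediate scaling. *Queueing Syst.* **69**, 29–44.

Gaigalas, R. and Kaj, I. (2003). Convergence of scaled renewal processes and a packet arrival model. *Bernoulli* **9**, 671–703.

Iksanov, A., Marynych, A. and Meiners, M. (2017). Asymptotics of random processes with immigration I: Scaling limits. *Bernoulli* **23**, 1233–1278.

Kaj, I. and Taqqu, M. S. (2008). Convergence to fractional Brownian motion and to the Telecom process: The integral representation approach. In *In and Out of Equilibrium 2*, Progr. Probab. **60**, 383–427. Birkhäuser.

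Leipus, R., Pilipauskaitė, V. and Surgailis, D. (2021). Aggregation of network traffic and anisotropic scaling of random fields. arXiv:2112.01893.

Lépingle, D. (1976). La variation d'ordre $p$ des semi-martingales. *Z. Wahrsch. Verw. Gebiete* **36**, 295–316.

Mikosch, T., Resnick, S., Rootzén, H. and Stegeman, A. (2002). Is network traffic approximated by stable Lévy motion or fractional Brownian motion? *Ann. Appl. Probab.* **12**, 23–68.

Mikosch, T. and Samorodnitsky, G. (2007). Scaling limits for cumulative input processes. *Math. Oper. Res.* **32**, 890–918.

Resnick, S. and Rootzén, H. (2000). Self-similar communication models and very heavy tails. *Ann. Appl. Probab.* **10**, 753–778.

Resnick, S. and van den Berg, E. (2000). Weak convergence of high-speed network traffic models. *J. Appl. Probab.* **37**, 575–597.

Rolls, D. A. (2010). Reduced long-range dependence combining Poisson bursts with on–off sources. *Braz. J. Probab. Stat.* **24**, 479–501.

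Taqqu, M. S., Willinger, W. and Sherman, R. (1997). Proof of a fundamental result in self-similar traffic modeling. *Computer Communication Review* **27**, 5–23.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* **25**, 790–809.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Whitt, W. (2002). *Stochastic-Process Limits.* Springer.
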